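\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cQ{\mathcal{Q}}

\begin{document}

\title{An approximation theorem for selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterates of a selector other than a projection, acting on a random variable, converge to a quantile. The level of that quantile is the Sperner point of the selector. We determine how close the Sperner points of dimension $n$ come to a prescribed level $\alpha\in(0,1)$. For almost every $\alpha$ the least distance is $\exp(-\frac12n^2+\frac32n\ln n+O(n))$, so the least dimension that achieves precision $\varepsilon$ is $\sqrt{2\ln(1/\varepsilon)}+\frac34\ln\ln(1/\varepsilon)+O(1)$, with constants depending on $\alpha$. The lower bound also holds for discontinuous conservative statistics. For algebraic $\alpha$, the distance to the nearest Sperner point other than $\alpha$ decays only exponentially, and we compute the rate.
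\end{abstract}

\maketitle

\section{Introduction}

A \textbf{selector} of dimension $n$ is a continuous function $H\colon\R^n\to\R$ whose value at each point is one of the coordinates of that point. It acts on a random variable $X$ by evaluation at $n$ independent copies of $X$. The result has distribution function $h\circ F_X$, where $h$ is a polynomial, the \textit{module} of $H$. Durango, Fern\'andez, Fern\'andez and Gonz\'alez \cite{DFFG} proved that, unless $H$ is a projection, the iterates of this action converge in distribution to the quantile of $X$ at a level that depends only on $H$. This level is the \textbf{Sperner point} of $H$.

Suppose now that the level $\alpha\in(0,1)$ is prescribed and that we may choose the selector. Let $\Omega_n$ be the set of Sperner points in $(0,1)$ of selectors of dimension $n$, and put
$$
\Delta_n(\alpha)=\min\{|\omega-\alpha|:\ \omega\in\Omega_n,\ \omega\ne\alpha\},\qquad n\ge4.
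$$
The location of the Sperner points of order statistics in \cite[Section 6.2]{DFFG} gives precision $O(\sqrt{\ln n/n})$. We ask how far this can be improved by using all selectors.

Theorem \ref{main} states that, for Lebesgue almost every $\alpha$,
$$
\ln\frac1{\Delta_n(\alpha)}=\frac{n^2}2-\frac32\,n\ln n+O(n),
$$
with a constant that depends on $\alpha$. Adding one variable changes the right side by about $n$. So the theorem determines the dimension needed for a given precision \textit{up to an additive constant}.

Particular levels behave differently. By Theorem \ref{algebraic}, for algebraic $\alpha$ one has $\Delta_n(\alpha)=n^{O(1)}e^{-\kappa(\alpha)n}$ with an explicit $\kappa(\alpha)$, whereas the decay is faster than exponential for every transcendental $\alpha$. The slowest exponential rate is $2^{-n}$, and it occurs at the median.

Modules are reliability polynomials, whose fixed points were studied by Moore and Shannon \cite{MS}. Papadimitriou, Petti and Vempala \cite{PPV} reach any level exactly, but they do so by drawing the selector at random at each step. Zhou, Loh and Bruck \cite{ZLB} approximate a given probability by switching circuits, with an error exponentially small in the size of the circuit. We know of no published estimate for $\Delta_n$ that is better than exponential.

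The proof has three ingredients. The first is a Sperner family that contains, in geometric mean over the sizes $k$, a fraction of order $1/n$ of the sets of size $k$. Its members can be switched on and off without losing monotonicity. The second is a rough lower bound for an integer polynomial and its derivative at a typical point, obtained by adapting the method of \cite{KM,BKM}. That bound has an error $o(n^2)$ in the exponent. The third is a mean square estimate for exponential sums, which reduces the error to $O(n)$.

Section \ref{sec:median} looks at the median, as motivation. Section \ref{sec:counting} counts modules and proves the lower bound. The three ingredients occupy Sections \ref{sec:family}, \ref{sec:small} and \ref{sec:sums}, and they are combined in Section \ref{sec:main}. Section \ref{sec:algebraic} treats algebraic levels.

\subsection{Notation and preliminaries}

\subsubsection*{Upsets and modules.}
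For a family $\cU$ of subsets of $[n]=\{1,\dots,n\}$, write
$$\mu_t(\cU)=\sum_{B\in\cU}t^{|B|}(1-t)^{n-|B|}.$$
An \textit{upset} is a family closed under taking supersets. A \textit{Sperner family} is one in which no member contains another. We use two facts from \cite[Sections 4 and 6]{DFFG}.
\begin{itemize}
\item The modules of selectors of dimension $n$ are the polynomials $\mu_t(\cU)$, where $\cU$ is an upset with $[n]\in\cU$ and $\emptyset\notin\cU$. The selector attached to $\cU$ is $\min_{B\in\cU}\max_{i\in B}x_i$.
\item Such a module, if it is not the identity, has at most one fixed point in $(0,1)$. When that fixed point exists, it is the Sperner point.
\end{itemize}
Adding an idle variable shows that $\Omega_n\subset\Omega_{n+1}$.

\subsubsection*{Bernstein coefficients.}
A polynomial $R$ of degree at most $n$ can be written uniquely as
$$
R(t)=\sum_{k=0}^n c_k\,t^k(1-t)^{n-k},\qquad c_k=\binom nk\beta_k.
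$$
We call the $\beta_k$ its \textit{Bernstein coefficients} and set $\|R\|_n=\max_k|\beta_k|$. We denote by $\Lambda_n$ the lattice of integer polynomials of degree at most $n$. Thus $R\in\Lambda_n$ exactly when all the $c_k$ are integers. For complex polynomials and $z\in\mathbb C$,
\begin{equation}\label{norms}
\begin{gathered}
|R(z)|\le\|R\|_n\,(|z|+|1-z|)^n,\\
\|RS\|_{n+m}\le\|R\|_n\|S\|_m,\qquad \|R'\|_{n-1}\le2n\|R\|_n.
\end{gathered}
\end{equation}
The product rule follows from Vandermonde's identity. With $S=1$ it shows that $\|R\|_n$ does not increase with $n$.

Put $D_n=\prod_{k=0}^n\binom nk$. Since $D_n/D_{n-1}=n^n/n!$, Stirling's formula gives
\begin{equation}\label{Dn}
\ln D_n=\tfrac12n^2-\tfrac12n\ln n+O(n).
\end{equation}

\subsubsection*{Two classical inequalities.}
A Euclidean lattice of rank $r$ and covolume $v$ has successive minima with $\lambda_1\cdots\lambda_r\le r^{r/2}v$ (Minkowski; see \cite{Ca}). If $f$ is a real polynomial of degree at most $D$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|f|\le(4|I|/|E|)^D\sup_E|f|$ (Remez; see \cite{BE}).

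\section{The median}\label{sec:median}

Let $h$ be the module of a selector of dimension $n$ with Sperner point $\omega\ne1/2$. Then $h(1/2)-1/2$ is a nonzero multiple of $2^{-n}$. As $0\le h'\le n$ on $[0,1]$, the mean value theorem gives
\begin{equation}\label{median}
\Delta_n(1/2)\ge 2^{-n}/n.
\end{equation}

The reason for this gap is that adding a set of size $k$ to an upset changes $h(\alpha)$ by $\alpha^k(1-\alpha)^{n-k}$, and at $\alpha=1/2$ these increments are all equal. At other levels they differ, and one may hope to combine them with a great deal of cancellation. The number of available modules limits how much cancellation is possible, so we begin by counting them.

\section{Counting modules}\label{sec:counting}

A Borel function $H\colon\R^n\to\R$ is a \textit{conservative statistic} if there is a function $h$, again called its module, such that $H(X_1,\dots,X_n)$ has distribution function $h\circ F_X$ for every $X$. Selectors are the continuous conservative statistics. The module of any conservative statistic belongs to $\Lambda_n$ and satisfies $h(0)=0$, $h(1)=1$; see \cite[Sections 3 and 4]{DFFG}.

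\begin{lemma}\label{modules}
A polynomial $h\in\Lambda_n$ is the module of a conservative statistic of dimension $n$ if and only if its Bernstein coefficients satisfy
$$0=\beta_0\le\beta_1\le\dots\le\beta_n=1.$$
\end{lemma}

\begin{proof}
Let $H$ have module $h$, and let $X$ take the values $0,1,2$ with probabilities $p,q,r$. Then
$$
\P\big(0<H(X_1,\dots,X_n)\le1\big)=h(p+q)-h(p)=\sum_{i+j+l=n}\frac{n!}{i!\,j!\,l!}(\beta_{i+j}-\beta_i)\,p^iq^jr^l.
$$
The left side is a form of degree $n$ in $p,q,r$ with nonnegative coefficients. Two forms of degree $n$ that agree on the simplex are equal, so $\beta_{i+1}\ge\beta_i$.

For the converse, take a multiset of $n$ reals, with distinct values $v_1<v_2<\cdots$. Let $k_i$ be the number of its elements that are at most $v_i$, and let $k_0=0$. The number $M$ of its arrangements is divisible by each $\binom n{k_i}$, so each $M\beta_{k_i}$ is an integer. List the arrangements lexicographically, and put $H=v_i$ on those whose position lies in $(M\beta_{k_{i-1}},M\beta_{k_i}]$. This defines a Borel function on $\R^n$.

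Given the multiset of an independent, identically distributed sample, all its arrangements are equally likely. So the conditional probability of $\{H\le y\}$ is $\beta_k$, where $k=\#\{j:X_j\le y\}$. Averaging over $k$ gives $h(F_X(y))$.
\end{proof}

\begin{remark}
The increments of the $\beta_k$ form a signature in the sense of Samaniego \cite{Sa}. The coefficients $(0,\frac12,\frac12,\frac12,1)$ give the module $\frac12(1+t^4-(1-t)^4)$, for which $1/2$ is an \textit{attracting} fixed point. It is neither the identity nor the module of a selector. Hence the dichotomy suggested at the end of \cite[Section 4]{DFFG} does not hold.
\end{remark}

\begin{proposition}\label{lower}
For almost every $\alpha\in(0,1)$ and all large $n$, the following holds. If $h$ is the module of a conservative statistic of dimension $n$, and $h$ is not the identity, then every fixed point $\omega$ of $h$ satisfies
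$$|\omega-\alpha|\ge 9^{-n}n^n/D_n.$$
\end{proposition}

\begin{proof}
The $n$ nonnegative integers $\lfloor n(\beta_k-\beta_{k-1})\rfloor$ have sum at most $n$, so there are at most $4^n$ choices for them. Once they and $\beta_{k-1}$ are known, $\beta_k$ is confined to an interval of length $1/n$. For $0<k<n$ this leaves at most $\binom nk/n+1\le2\binom nk/n$ possibilities.

Thus there are at most $8^nn^{1-n}D_n$ modules. Each one other than the identity has at most $n$ fixed points. The set of $\alpha$ for which the inequality fails therefore has measure at most $2n^2(8/9)^n$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{A Sperner family with many sets of each size}\label{sec:family}

\subsection{Lexicographic segments}

Order the subsets of $[m]$ by letting $B$ precede $B'$ when the least element of their symmetric difference lies in $B$. A \textit{segment} is an initial segment of this order. Every segment $\cL$ is an upset. Let $d_k(\cL)$ be the fraction of the sets of size $k$ that belong to $\cL$.

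\begin{lemma}\label{drift}
For every segment $\cL$ and $0\le k<m$,
$$d_{k+1}(\cL)-d_k(\cL)\le\frac1{k+1}+\frac1{m-k}.$$
\end{lemma}

\begin{proof}
The left side is the probability that $B\notin\cL$ and $B\cup\{i\}\in\cL$, where $B$ is a uniform set of size $k$ and $i$ is uniform outside $B$. We use induction on $m$, the case $m=1$ being clear.

If every member of $\cL$ contains $1$, the event requires $i=1$ or $1\in B$. In the second case, deleting $1$ gives the same problem with parameters $m-1$ and $k-1$. So the probability is at most
$$
\frac1m+\frac km\Big(\frac1k+\frac1{m-k}\Big)=\frac1m+\frac1{m-k}.
$$
Otherwise $\cL$ includes every set containing $1$, and the event requires $i=1$ or $1\notin B\cup\{i\}$. The probability is then at most
$$
\frac1m+\frac{m-k-1}m\Big(\frac1{k+1}+\frac1{m-k-1}\Big)=\frac1m+\frac1{k+1}.
$$
When $k=0$ in the first case, or $k=m-1$ in the second, the bound is just $1/m$.
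\end{proof}

The next construction is the canonical one of Clements \cite{Cl} and of Daykin, Godfrey and Hilton \cite{DGH}.

\begin{lemma}\label{block}
Let $\mathcal K$ be a set of consecutive integers in $[1,m-1]$, and let $s_k\ge0$ be integers such that
$$
\sum_{k\in\mathcal K}\Big(\frac{s_k}{\binom mk}+\frac1{k+1}+\frac1{m-k}\Big)\le1.
$$
Then there is a Sperner family in $[m]$ consisting of $s_k$ sets of size $k$ for each $k\in\mathcal K$.
\end{lemma}

\begin{proof}
Start with the empty segment and run through $\mathcal K$ in increasing order. At step $k$, extend the current segment until it gains exactly $s_k$ sets of size $k$, and put those sets in the family. This is possible because, by Lemma \ref{drift}, the density $d_k$ of the current segment is at most the sum of the terms with index less than $k$.

After step $k$, all supersets of the chosen sets lie in the segment. So none of them is chosen later.
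\end{proof}

\subsection{The family}

From now on we write
$$a=\lceil100\ln n\rceil,\qquad F_n(t)=t^a(1-t)^a.$$

\begin{proposition}\label{family}
For each integer $b\ge1$ there is a constant $C$ with the following property. For all large $n$ there is a Sperner family $\cS$ in $[n]$, with $s_k$ members of size $k$, such that:
\begin{itemize}
\item[\rm i)] every member contains $1,3,\dots,2b-1$ and none of $2,4,\dots,2b$;
\item[\rm ii)] $\prod_{k=0}^n(s_k+1)\ge e^{-Cn}D_n/n^n$;
\item[\rm iii)] $s_k\ge4n^6\binom{n-2a}{k-a}$ for $a\le k\le n-a$.
\end{itemize}
\end{proposition}

\begin{proof}
For $j>b$, let $\mathcal C_j$ consist of the sets $B\subset[n]$ with
$$B\cap[2j]=\{1,3,\dots,2j-3\}\cup\{2j\}.$$
These sets satisfy i). If $j<j'$, the elements $2j-1$ and $2j$ show that no member of $\mathcal C_j$ is comparable with a member of $\mathcal C_{j'}$. Each $\mathcal C_j$ is a copy of the family of all subsets of $[n-2j]$, with sizes shifted by $j$.

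For $a\le k\le n-a$ define
$$
i(k)=\Big\lfloor4\ln\frac k{n-k}\Big\rfloor,\qquad j(k)=b+|4i(k)+1|,\qquad s_k=\Big\lfloor\frac1n\binom{n-2j(k)}{k-j(k)}\Big\rfloor,
$$
and set $s_k=0$ for the other $k$. For large $n$ we have $j(k)\le b+5+16\ln n\le a/5$.

The value of $j(k)$ determines $i(k)$. So the $k$ with $j(k)=j$ form a block $\mathcal K$ of consecutive integers, and comparison with an integral gives
$$\sum_{k\in\mathcal K}\Big(\frac1k+\frac1{n-k}\Big)\le\frac14+\frac2a.$$
Since $j\le\frac15\min(k,n-k)$ for $k\in\mathcal K$, we also have
$$
\frac1n+\frac1{k-j+1}+\frac1{n-k-j}\le\frac32\Big(\frac1k+\frac1{n-k}\Big).
$$
Lemma \ref{block} therefore gives a Sperner family inside $\mathcal C_j$ with $s_k$ sets of size $k$ for each $k\in\mathcal K$. Let $\cS$ be the union of these families.

Now write $j=j(k)$. Property iii) follows from
$$
\binom{n-2j}{k-j}\ge\binom{2a-2j}{a-j}\binom{n-2a}{k-a}\ge2^{4a/5}\binom{n-2a}{k-a}\ge n^{55}\binom{n-2a}{k-a}.
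$$
For ii), put $p=k/n$ and $L(p)=\ln\frac4{p(1-p)}$. Then $j\le(b+21)L(p)$, and
$$
n(s_k+1)\ge\binom{n-2j}{k-j}\ge\binom nk\Big(\frac{p(1-p)}4\Big)^j\ge\binom nke^{-(b+21)L(p)^2}.
$$
We have $\sum_{0<k<n}L(k/n)^2=O(n)$. The binomial coefficients with $k<a$ or $k>n-a$ have product at most $n^{2a^2}=e^{O(n)}$. Multiplying over $k$ gives ii).
\end{proof}

To this family we attach the box
$$
\Pi_n=\Big\{\sum_kc_k\,t^k(1-t)^{n-k}:\ c_k\in\Z,\ |c_k|\le s_k/2\Big\}.
$$
By iii), we have:
\begin{equation}\label{smallpolys}
\text{if $Y\in\Lambda_{n-2a}$ and $\|Y\|_{n-2a}\le n^6$, then $F_nY$ has $|c_k|\le s_k/4$ for all $k$.}
\end{equation}

\subsection{Perturbing an order statistic}

\begin{lemma}\label{perturb}
For each $\gamma\in(0,1/4)$ one can choose $b$ and $c>0$ so that the following holds for all large $n$. Let $\alpha\in[2\gamma,1-2\gamma]$, let $w=F_n(\alpha)$, and let $0<\delta\le w/4$. Suppose that every $y\in[0,w]$ is within $\delta$ of $R(\alpha)$ for some $R\in\Pi_n$. Then some selector of dimension $n$ has module $h$ and Sperner point $\omega$ with
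$$0<\alpha-\omega\le\delta\qquad\text{and}\qquad h'(\omega)\ge c\sqrt n.$$
\end{lemma}

\begin{proof}
Let $\cS^\uparrow$ and $\cS^\downarrow$ be the families of supersets and of subsets of members of $\cS$, and put $\mathcal E=\cS^\uparrow\cup\cS^\downarrow$. By i),
$$\mu_t(\mathcal E)\le\epsilon_b:=2(1-\gamma)^b\qquad\text{for }t\in[\gamma,1-\gamma].$$
We take $b$ so large that $\epsilon_b\le\gamma/2$.

For an upset $\cT$ and any $\cS'\subset\cS$, put
$$\cU(\cT,\cS')=(\cT\setminus\cS^\downarrow)\cup(\cS^\uparrow\setminus\cS)\cup\cS'.$$
As $\cS$ is a Sperner family, $\cS^\uparrow\setminus\cS$ consists of all proper supersets of its members. So $\cU(\cT,\cS')$ is an upset. It agrees with $\cT$ outside $\mathcal E$, and it meets $\cS$ exactly in $\cS'$. For $R\in\Pi_n$, choose $\cS_R\subset\cS$ with $\lfloor s_k/2\rfloor+c_k$ members of size $k$. Then
$$\mu_t(\cU(\cT,\cS_R))=\mu_t(\cU(\cT,\cS_0))+R(t).$$

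Let $\cT$ grow from the empty family to the family of all sets, one set at a time, with larger sets first. The quantity $\mu_\alpha(\cU(\cT,\cS_0))$ grows from at most $\epsilon_b$ to at least $1-\epsilon_b$, in steps of at most $(1-\gamma)^n$. Fix $\cT$ at a moment when it equals $\alpha-y$ with $0\le y\le(1-\gamma)^n$.

Since $w\ge\gamma^{2a}=n^{-O(1)}$, we have $y+2\delta\le w$ for large $n$. Choose $R\in\Pi_n$ with $R(\alpha)$ within $\delta$ of $y+2\delta$. Then $h(t)=\mu_t(\cU(\cT,\cS_R))$ satisfies
\begin{equation}\label{almostfixed}
\delta\le h(\alpha)-\alpha\le3\delta.
\end{equation}
In particular, $h$ is the module of a selector, and it is not the identity.

Next we estimate $h'$. For some $r$, the polynomial $h_0(t)=\mu_t(\cT)$ is a convex combination of $\P(\mathrm{Bin}(n,t)\ge r)$ and $\P(\mathrm{Bin}(n,t)\ge r+1)$. Since $\gamma\le h_0(\alpha)\le1-\gamma$, Chebyshev's inequality gives $|r-n\alpha|\le\sqrt{n/\gamma}$. The derivative of $\P(\mathrm{Bin}(n,t)\ge r)$ is $n\,\P(\mathrm{Bin}(n-1,t)=r-1)$. Stirling's formula thus yields
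$$h_0'(t)\ge2c\sqrt n\qquad\text{for }|t-\alpha|\le1/n,$$
where $c>0$ depends only on $\gamma$. By the Cauchy--Schwarz inequality,
$$
|h'(t)-h_0'(t)|\le\sum_{B\in\mathcal E}\mu_t(\{B\})\frac{\big||B|-nt\big|}{t(1-t)}\le\sqrt{\frac{\epsilon_b\,n}{t(1-t)}}.
$$
This is at most $c\sqrt n$ if $b$ is large enough in terms of $\gamma$.

Hence, for large $n$, we have $h'\ge c\sqrt n\ge4$ on $[\alpha-\delta,\alpha]$. By \eqref{almostfixed}, $h$ has a fixed point in $[\alpha-\delta,\alpha)$.
\end{proof}

We say that $\alpha$ has an \textbf{$A$-ladder} of degree $m$ down to $\delta$ if, for every $\tau\in[\delta,1]$, there is $R\in\Lambda_m$ with
$$\|R\|_m\le A\qquad\text{and}\qquad\tau/A\le R(\alpha)\le\tau.$$

\begin{corollary}\label{ladder}
Fix $\gamma\in(0,1/4)$ and $A\ge1$, and let $n$ be large. If $\alpha\in[2\gamma,1-2\gamma]$ has an $A$-ladder of degree $n-2a$ down to $\delta$, where $e^{-n^2}\le\delta\le1/4$, then $\Delta_n(\alpha)\le\delta$.
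\end{corollary}

\begin{proof}
Start from any number in $[0,1]$. As long as the remainder $\tau$ is at least $\delta$, subtract a value $R(\alpha)\in[\tau/A,\tau]$ supplied by the ladder. This stops after at most $An^2+1$ steps, so the sum $Y$ of the polynomials used has $\|Y\|_{n-2a}\le n^6$. By \eqref{smallpolys}, $F_nY\in\Pi_n$. So Lemma \ref{perturb} applies with $w\delta$ in place of $\delta$.
\end{proof}

\section{Small values of integer polynomials}\label{sec:small}

We need to know that an integer polynomial and its derivative cannot both be very small at a typical point. In fixed degree, results of this kind go back to Sprind\v zuk \cite{Sp}; see \cite{AB} for estimates of the value that are uniform in the degree. We follow the method of Kleinbock and Margulis \cite{KM}, and we treat the derivative as in \cite{BKM}. The constants in those papers grow too fast with the degree for our purpose, so we give complete proofs.

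\subsection{Polynomials on short intervals}

For a nonzero integer polynomial $S=q\prod_i(t-z_i)$, let $M(S)=|q|\prod_i\max(1,|z_i|)$ be its Mahler measure, and put
$$\ell(S)=\deg S+\ln M(S).$$
The function $\ell$ is nonnegative and additive over products. Since $M(S)\le\max_{|z|=1}|S(z)|$, \eqref{norms} gives $\ell(S)\le3n+\ln\|S\|_n$ for $S\in\Lambda_n$.

Let $\cG_\Gamma$ be the set of $\alpha\in(0,1)$ such that $|\alpha-z|\ge e^{-\Gamma\ell(S)^2}$ for every root $z$ of every nonconstant integer polynomial $S$. If $j\le\ell(S)<j+1$, with $j\ge1$, then $S$ has degree at most $j+1$ and coefficients of modulus at most $e^{j+1}$. These polynomials have at most $e^{20j^2}$ roots in all. So the complement of $\cG_\Gamma$ has measure at most $2\sum_{j\ge1}e^{(20-\Gamma)j^2}$, and almost every $\alpha$ lies in $\cG_\Gamma$ for some integer $\Gamma$.

\begin{lemma}\label{flat}
Let $I$ be an interval of length $e^{-\sigma}$, $\sigma\ge1$, that meets $\cG_\Gamma$. Then every nonzero integer polynomial $S$ satisfies
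$$\sup_I|S|\ge\exp\big(-(\sqrt\Gamma+4)\,\ell(S)\sqrt\sigma\,\big).$$
\end{lemma}

\begin{proof}
We prove the corresponding bound for the mean of $\ln|S|$ over $I$. By additivity we may assume that $S$ is irreducible, of degree $d\ge1$. Take $\alpha\in I\cap\cG_\Gamma$ and put
$$
u_i=\min\Big(\sigma,\ln^+\frac1{|\alpha-z_i|}\Big),\qquad u=\max_iu_i,\qquad U=\sum_iu_i.
$$
The mean of $\ln|t-z_i|$ over $I$ is at least $-u_i-3$. Indeed, if $|\alpha-z_i|\ge2|I|$, then $|t-z_i|\ge e^{-u_i}/2$ on $I$. Otherwise $u_i\ge\sigma-\ln2$, and the mean is at least $-\sigma-\ln2-1$. So the mean of $\ln|S|$ is at least $-U-3d$.

For all $i,j$ we have
$$|z_i-z_j|\le2\max(1,|z_i|)\max(1,|z_j|)\,e^{-\min(u_i,u_j)}.$$
The discriminant of $S$ is a nonzero integer, and therefore
$$\sum_{i\ne j}\min(u_i,u_j)\le d^2\ln2+2d\ln M(S)\le\ell(S)^2.$$
As $u_iu_j\le u\min(u_i,u_j)$, we get $U^2\le uU+u\,\ell(S)^2$, and so $U\le u+\ell(S)\sqrt u$. Finally $u\le\min(\sigma,\Gamma\ell(S)^2)$, whence $U\le(\sqrt\Gamma+1)\ell(S)\sqrt\sigma$.
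\end{proof}

\subsection{Nondivergence}

The next lemma is the argument of \cite{KM}, run on dyadic intervals so that the constant is linear in the rank. A sublattice is \textit{primitive} if it contains all the lattice points of its real span.

\begin{lemma}\label{nondiv}
Let $\Lambda$ be a lattice of rank $r$ and $I$ a half-open interval. For each $x\in I$ let $|\cdot|_x$ be a Euclidean norm on the real span of $\Lambda$. For a nonzero primitive sublattice $V$, let $\psi_V(x)$ be its covolume in that norm. Suppose that each $\psi_V^2$ is a polynomial of degree at most $D$, and that $\sup_I\psi_V\ge1$. Then, for $0<\epsilon<1$,
$$
\big|\{x\in I:\ |v|_x<\epsilon\text{ for some }v\in\Lambda\setminus\{0\}\}\big|\le8r\,\epsilon^{2/D}|I|.
$$
\end{lemma}

\begin{proof}
For a dyadic subinterval $J$ of $I$, let $\hat J$ be its parent, with $\hat I=I$. Given a chain $\cF$ of nonzero primitive sublattices, call a nonzero primitive $V\notin\cF$ \textit{admissible} if $\cF\cup\{V\}$ is a chain. Starting from $(I,\emptyset)$, we build generations of pairs $(J,\cF)$ such that
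$$
\sup_J\psi_V<1\quad\text{for }V\in\cF,\qquad\quad\sup_{\hat J}\psi_V\ge1\quad\text{for admissible }V.
$$

Given $(J,\cF)$, take the maximal dyadic intervals $J'\subseteq J$ on which some admissible $V$ has $\sup_{J'}\psi_V<1$. For each $J'$ choose one such $V$, and let $(J',\cF\cup\{V\})$ be a child of $(J,\cF)$. Every sublattice $V'$ admissible for $\cF$ has $\sup_{\hat{J'}}\psi_{V'}\ge1$. This holds by maximality if $J'\ne J$, and it is inherited if $J'=J$. So the child has the required properties.

Discard the points of $J'$ where $\psi_V<\epsilon$. By the Remez inequality on $\hat{J'}$, they have measure at most $8\epsilon^{2/D}|J'|$. The intervals of each generation are disjoint, and there are at most $r$ generations after the initial pair. So the total discarded measure is at most $8r\epsilon^{2/D}|I|$.

Let $x$ be a point that is not discarded, and let $(J,\cF)$ be the last pair with $x\in J$. Then $\epsilon\le\psi_V(x)<1$ for $V\in\cF$. For admissible $V$ we have $\psi_V(x)\ge1$, since otherwise continuity would place $x$ in a child.

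Given $v\in\Lambda\setminus\{0\}$, let $V$ be the largest member of $\cF\cup\{0\}$ that does not contain $v$, with the convention $\psi_0=1$. Let $V'$ be the primitive sublattice spanned by $V$ and $v$. Then $V'$ is in $\cF$ or is admissible, so
$$\epsilon\le\psi_{V'}(x)\le\psi_V(x)\,|v|_x\le|v|_x.\qedhere$$
\end{proof}

\subsection{Values and derivatives}

\begin{proposition}\label{twoforms}
Let $0<p<1$ and $q<1$, with $p+q>1/2$. For almost every $\alpha\in(0,1)$ and all large $n$, there is no nonzero $R\in\Lambda_n$ with
\begin{equation}\label{system}
\|R\|_n\le1,\qquad|R(\alpha)|\le e^{-pn^2},\qquad|R'(\alpha)|\le e^{-qn^2}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\Gamma$ and let $n$ be large. Put
$$d=\lceil2\sqrt n\,\rceil,\qquad\epsilon=n^{-6d},\qquad\eta=\epsilon/n,$$
so that $\eta=e^{-o(n)}$. Let $I\subset[0,1)$ be a dyadic interval of length $2^{-\lceil n^{3/2}\rceil}$ that meets $\cG_\Gamma$.

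Let $TR$ be the Taylor polynomial of degree $d$ of $R$ at the left endpoint of $I$. By \eqref{norms} and Cauchy's estimates, the Taylor coefficients of $R$ have modulus at most $3^n\|R\|_n$. Hence, on $I$,
\begin{equation}\label{taylor}
|R-TR|,\ |R'-(TR)'|\le n^23^n4^{-n^2}\|R\|_n\le e^{-n^2}\|R\|_n.
\end{equation}
Let $|R|_*$ be the Euclidean norm of the vector of Bernstein coefficients of $R$, and define
$$
|R|_x^2=\eta^2\Big(|R|_*^2+e^{2pn^2}\,TR(x)^2+e^{2qn^2}\,(TR)'(x)^2\Big).
$$
If \eqref{system} holds at some $\alpha\in I$, then $|R|_\alpha^2\le\eta^2(n+9)<\epsilon^2$.

We now check the hypotheses of Lemma \ref{nondiv}. Let $V\subset\Lambda_n$ be primitive, of rank $r$ and of covolume $v$ for $|\cdot|_*$. A nonzero maximal minor of the matrix of Bernstein coefficients of a basis of $V$ is an integer multiple of $1/D_n$. So $v\ge1/D_n\ge e^{-n^2/2}$.

In an orthonormal basis of the span of $V$, let the vectors $\xi$ and $\zeta$ represent the linear forms $e^{pn^2}TR(x)$ and $e^{qn^2}(TR)'(x)$. Then
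$$\psi_V(x)^2=\eta^{2r}v^2\big(1+|\xi|^2+|\zeta|^2+|\xi\wedge\zeta|^2\big),$$
which is a polynomial in $x$ of degree at most $4d$.

If $\eta^rv\ge1$, then $\psi_V\ge1$ everywhere. Otherwise the successive minima of $V$ for $|\cdot|_*$ have product at most $(\sqrt{n+1}/\eta)^r$, and the first one is at least $2^{-n}$. So $\lambda_1\le e^n$ and, if $r\ge2$, also $\lambda_2\le2^n(n+1)/\eta^2\le e^n$.

Suppose $r=1$, and let $R$ generate $V$. Then $\ell(R)=O(n)$. Lemma \ref{flat} and \eqref{taylor} give $\sup_I|TR|\ge e^{-O(n^{7/4})}$. Hence $\sup_I\psi_V\ge e^{(p-o(1))n^2}\ge1$.

Suppose $r\ge2$, and take independent $R_1,R_2\in V$ with $|R_i|_*\le e^n$. Their Wronskian $W=R_1R_2'-R_1'R_2$ is a nonzero integer polynomial with $\ell(W)=O(n)$. So $\sup_I|W|\ge e^{-O(n^{7/4})}$ by Lemma \ref{flat}. By \eqref{taylor}, the Wronskian $\widetilde W$ of $TR_1$ and $TR_2$ differs from $W$ on $I$ by at most $e^{O(n)-n^2}$. The Cauchy--Schwarz inequality gives
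$$|\xi\wedge\zeta|\ge e^{(p+q)n^2}\frac{|\widetilde W(x)|}{|R_1|_*|R_2|_*}.$$
Therefore $\sup_I\psi_V\ge e^{(p+q-1/2-o(1))n^2}\ge1$. All these estimates are uniform in $I$ and $V$.

By Lemma \ref{nondiv}, the $\alpha\in I$ for which \eqref{system} has a nonzero solution have measure at most $8(n+1)n^{-3}|I|$. Sum over $I$, apply the Borel--Cantelli lemma in $\cG_\Gamma$, and let $\Gamma\to\infty$.
\end{proof}

\begin{corollary}\label{typicalladder}
For almost every $\alpha\in(0,1)$ there is a constant $A$ such that, for all large $m$, $\alpha$ has an $A$-ladder of degree $m$ down to $e^{-0.49m^2}$.
\end{corollary}

\begin{proof}
We may assume that $\alpha$ is transcendental. Let $e^{-\phi(j)}$ be the least value of $|R(\alpha)|$ over the nonzero $R\in\Lambda_j$ with $\|R\|_j\le1$. More than $D_j$ members of $\Lambda_j$ have all their Bernstein coefficients in $[0,1]$, and their values at $\alpha$ lie in $[0,1]$. So $\phi(j)\ge\ln D_j$, by the pigeonhole principle. In the other direction, use Proposition \ref{twoforms} with $p=\frac12+2\epsilon$ and $q=-\epsilon$, for which the condition on $R'$ is automatic in large degree. Letting $\epsilon\to0$ along a sequence, we get $\phi(j)\sim j^2/2$ for almost every $\alpha$.

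Given a large $T$, let $j_1$ be the largest integer with $\phi(j_1)\le T$. Then $j_1\sim\sqrt{2T}$, and $T_1=T-\phi(j_1)$ is $o(T)$. Fix $T_0>0$ so that $j_1\le2\sqrt T$ and $T_1\le T/4$ whenever $T>T_0$. Repeat the step with $T_1$ in place of $T$, and continue until the remainder is at most $T_0$.

Let $R$ be the product of the minimizing polynomials of degrees $j_1,j_2,\dots$, with the sign that makes $R(\alpha)$ positive. Then $e^{-T}\le R(\alpha)\le e^{T_0-T}$. By \eqref{norms}, $R$ has norm at most $1$ in degree
$$j_1+j_2+\cdots\le j_1+4\sqrt{T_1}=(1+o(1))\sqrt{2T}.$$
Now take $T=T_0+\ln(1/\tau)$ and $A=e^{T_0}$. For large $m$ and every $\tau\in[e^{-0.49m^2},1]$, this degree is at most $m$.
\end{proof}

\section{Exponential sums}\label{sec:sums}

Ladders will control the frequencies up to $e^{0.47n^2}$. For higher frequencies we average over the level. Linearizing on short intervals, away from an exceptional set, is in the spirit of Beresnevich and Yang \cite{BY}.

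\begin{lemma}\label{meansquare}
For each $n$, let $\cQ_n\subset\Lambda_n$ be a set of $Q_n\ge1$ polynomials with Bernstein coefficients in $[0,1]$. Put
$$
\varphi_x(\theta)=\frac1{Q_n}\sum_{P\in\cQ_n}e^{i\theta P(x)},\qquad\Theta_1=e^{0.47n^2},\qquad\Theta_2=e^{-n}Q_n.
$$
Then, for almost every $\alpha\in(0,1)$ and all large $n$,
$$\int_{\Theta_1\le\theta\le\Theta_2}|\varphi_\alpha(\theta)|^2\,d\theta\le e^{-n/2}.$$
\end{lemma}

\begin{proof}
By \eqref{Dn}, $Q_n\le2^{n+1}D_n\le e^{n^2/2}$ for large $n$. Call a point $x$ \textit{separating} if every difference $R$ of two distinct members of $\cQ_n$ satisfies
$$|R(x)|>e^{-0.46n^2}\qquad\text{or}\qquad|R'(x)|>e^{-0.06n^2}.$$
By Proposition \ref{twoforms}, almost every $\alpha$ is separating for all large $n$.

Divide $[0,1]$ into intervals of equal length $\rho$, with $\frac12e^{-0.4n^2}\le\rho\le e^{-0.4n^2}$. Let $I$ be one of them that contains a separating point $x_0$, and put
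$$\Phi(\theta,\theta')=\frac1{Q_n}\sum_{P\in\cQ_n}e^{i\theta P(x_0)+i\theta'P'(x_0)}.$$
We have $|P''|\le4n^2$ on $[0,1]$. So, for $x\in I$ and $0\le\theta\le\Theta_2$,
\begin{equation}\label{linearize}
\big|\varphi_x(\theta)-\Phi(\theta,\theta(x-x_0))\big|\le2n^2\rho^2\theta\le2n^2e^{-0.3n^2}\le Q_n^{-1/2}.
\end{equation}

The function $f(u)=2(\sin u/u)^2$ is at least $1$ on $[-1,1]$ and has integral $2\pi$. Moreover, $\int f(u)e^{ius}du=0$ for $|s|\ge2$. For $\Theta\ge\Theta_1$, the substitution $\theta'=\theta(x-x_0)$ gives
$$
\int_I\int_\Theta^{2\Theta}\big|\Phi(\theta,\theta(x-x_0))\big|^2d\theta\,dx\le\frac1\Theta\iint_{\R^2}f\Big(\frac\theta{2\Theta}\Big)f\Big(\frac{\theta'}{2\Theta\rho}\Big)|\Phi(\theta,\theta')|^2d\theta\,d\theta'.
$$
Expand the square on the right. Since $x_0$ is separating, each nonzero difference $R$ has $2\Theta|R(x_0)|\ge2$ or $2\Theta\rho|R'(x_0)|\ge2$. So only the diagonal terms survive, and the right side equals $16\pi^2\Theta\rho/Q_n$.

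Summing over the values $\Theta=2^j\Theta_1\le\Theta_2$ and using \eqref{linearize}, we obtain
$$\int_I\int_{\Theta_1\le\theta\le\Theta_2}|\varphi_x(\theta)|^2d\theta\,dx\le(64\pi^2+2)\,e^{-n}\rho.$$
By Markov's inequality, the separating points at which the conclusion fails have measure $O(e^{-n/2})$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{An approximation theorem for selectors}\label{sec:main}

\begin{theorem}\label{main}
For almost every $\alpha\in(0,1)$,
$$\ln\frac1{\Delta_n(\alpha)}=\frac{n^2}2-\frac32\,n\ln n+O(n),$$
where the implied constant depends on $\alpha$.
\end{theorem}

The proof uses a convolution in which one factor has a small Fourier transform pointwise and the other has a small one in mean square. Related devices are used for Bernoulli convolutions \cite{So,Sh}.

\begin{proof}
By \eqref{Dn}, the claim is that $\Delta_n(\alpha)=e^{O(n)}n^n/D_n$. The lower bound is Proposition \ref{lower}.

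For the upper bound, it suffices to fix $\gamma\in(0,1/4)$ and treat almost every $\alpha\in[2\gamma,1-2\gamma]$. Take $b$ from Lemma \ref{perturb} and the numbers $s_k$ from Proposition \ref{family}. Let
$$\cQ_n=\Big\{\sum_kc_k\,t^k(1-t)^{n-k}:\ c_k\in\Z,\ 0\le c_k\le s_k/4\Big\}.$$
This set does not depend on $\alpha$, and its size satisfies
\begin{equation}\label{Qn}
Q_n\ge4^{-n-1}\prod_k(s_k+1)\ge e^{-O(n)}D_n/n^n.
\end{equation}
Suppose that $\alpha$ satisfies the conclusions of Corollary \ref{typicalladder} and Lemma \ref{meansquare}, and let $n$ be large. Put $w=F_n(\alpha)$, so that $n^{-O(1)}\le w\le n^{-100}$ and $1/w<\Theta_1<\Theta_2$.

\smallskip
\textit{A random polynomial.} For $0\le l\le L=\lceil0.47n^2\rceil$, the ladder provides $R_l\in\Lambda_{n-2a}$ with
$$\|R_l\|_{n-2a}\le A\qquad\text{and}\qquad e^{-l}/A\le R_l(\alpha)\le e^{-l}.$$
Let $Y=\sum_{l=0}^L\sum_{j=1}^{2n^3}\pm R_l$, with independent fair signs. Then $\|Y\|_{n-2a}\le n^6$. Let $P_1,P_2$ be uniform in $\cQ_n$, independent of each other and of $Y$. By \eqref{smallpolys}, the polynomial
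$$R=P_1-P_2+F_nY$$
always belongs to $\Pi_n$. The random variable $Z=R(\alpha)$ satisfies $|Z|\le2$. Its characteristic function is
$$\chi(\theta)=|\varphi_\alpha(\theta)|^2\prod_{l=0}^L\cos^{2n^3}\big(\theta wR_l(\alpha)\big),$$
which is even and nonnegative.

\smallskip
\textit{Bounds for $\chi$.} For $|\theta|\le1/2$ we have $\chi(\theta)=\E\cos(\theta Z)\ge1/2$. For $1/w\le\theta\le\Theta_1$, the index $l=\lceil\ln(\theta w)\rceil$ lies in $[0,L]$, and
$$1/(eA)\le\theta wR_l(\alpha)\le1.$$
So in this range $\chi(\theta)\le\cos^{2n^3}(1/(eA))\le e^{-n^2}$. Together with Lemma \ref{meansquare}, this gives
\begin{equation}\label{tail}
\int_{1/w\le|\theta|\le\Theta_2}\chi(\theta)\,d\theta\le2\Theta_1e^{-n^2}+2e^{-n/2}<\frac18.
\end{equation}

\textit{Hitting a given value.} The even function $g(s)=1-|s|+\frac1{2\pi}\sin(2\pi|s|)$ decreases from $1$ to $0$ on $[0,1]$. Its transform is a minorant of Beurling--Selberg type:
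$$K(u)=\int_{-1}^1g(s)e^{isu}ds=\frac{8\pi^2(1-\cos u)}{u^2(4\pi^2-u^2)}.$$
In particular, $K(u)\le0$ for $|u|\ge2\pi$. For $y\in[0,w]$ we have
$$\Theta_2\,\E K\big(\Theta_2(Z-y)\big)=\int_{-\Theta_2}^{\Theta_2}g(\theta/\Theta_2)\cos(\theta y)\,\chi(\theta)\,d\theta.$$
The integrand is nonnegative for $|\theta|\le1/w$, and it is at least $1/8$ for $|\theta|\le1/2$. By \eqref{tail}, the integral is positive. So some outcome $R\in\Pi_n$ satisfies $|R(\alpha)-y|\le2\pi/\Theta_2$.

This holds for every $y\in[0,w]$. Lemma \ref{perturb} and \eqref{Qn} now give
$$\Delta_n(\alpha)\le2\pi e^n/Q_n\le e^{O(n)}n^n/D_n.\qedhere$$
\end{proof}

\begin{corollary}\label{dimension}
For almost every $\alpha\in(0,1)$, the least dimension of a selector whose Sperner point lies within $\varepsilon$ of $\alpha$ is
$$\sqrt{2\ln(1/\varepsilon)}+\frac34\ln\ln(1/\varepsilon)+O(1)\qquad\text{as }\varepsilon\to0,$$
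with a constant depending on $\alpha$. The same formula gives the least dimension of a conservative statistic whose module is not the identity and has a fixed point within $\varepsilon$ of $\alpha$.
\end{corollary}

\begin{proof}
Theorem \ref{main} says that $\sqrt{2\ln(1/\Delta_n(\alpha))}=n-\frac32\ln n+O(1)$, and inverting this relation gives the formula. Proposition \ref{lower} gives the same lower bound for conservative statistics.
\end{proof}

\begin{remark}
The derivative $h'(\omega)$ measures how strongly the fixed point repels. The Cauchy--Schwarz inequality gives $h'(t)^2\le n\,h(t)(1-h(t))/(t(1-t))$, so $h'(\omega)\le\sqrt n$ for every selector with $\omega\in(0,1)$. By Lemma \ref{perturb}, the selectors constructed above have $h'(\omega)\ge c\sqrt n$. Their precision thus costs at most a constant factor in this derivative.
\end{remark}

\section{Comparison with algebraic levels}\label{sec:algebraic}

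Let $\alpha\in(0,1)$ be algebraic, with primitive minimal polynomial $S=q\prod_{i=1}^d(t-\alpha_i)$, where $q>0$ and $\alpha_1=\alpha$. Put
$$\rho_i=|\alpha_i|+|1-\alpha_i|,\qquad\kappa(\alpha)=\ln\Big(q\prod_{i=1}^d\rho_i\Big).$$
Note that $\rho_1=1$. For a rational level, $e^{\kappa(\alpha)}$ is its denominator in lowest terms.

\begin{theorem}\label{algebraic}
{\rm a)} On each compact subset of $(0,1)$, we have $\Delta_n(\alpha)\le n^{O(1)}2^{-n}$ uniformly in $\alpha$.

{\rm b)} If $\alpha\in(0,1)$ is algebraic, there is a constant $C$ such that, for all large $n$,
$$n^{-1}e^{-\kappa(\alpha)n}\le\Delta_n(\alpha)\le n^Ce^{-\kappa(\alpha)n}.$$

{\rm c)} If $\alpha\in(0,1)$ is transcendental, then $\Delta_n(\alpha)^{1/n}\to0$.
\end{theorem}

By \eqref{median}, the rate $2^{-n}$ in a) cannot be improved on any set containing $1/2$.

\begin{proof}
Write $m=n-2a=n-O(\ln n)$.

a) Let $\alpha\in[2\gamma,1-2\gamma]$. Of the two polynomials $t$ and $1-t$, take the one that is smaller at $\alpha$. Its powers form a $(1/\gamma)$-ladder of degree $m$ down to $2^{-m}$. Now apply Corollary \ref{ladder}.

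b) Write $\kappa=\kappa(\alpha)$. If $R\in\Lambda_j$ and $R(\alpha)\ne0$, then $q^j\prod_iR(\alpha_i)$ is a nonzero integer. So \eqref{norms} gives the Liouville inequality
\begin{equation}\label{liouville}
|R(\alpha)|\ge\|R\|_j^{1-d}e^{-\kappa j}.
\end{equation}
Let $h$ be the module of a selector of dimension $n$ with Sperner point $\omega\ne\alpha$, and put $R(t)=h(t)-t$. Then $R(\alpha)\ne0$, $R(\omega)=0$, $\|R\|_n\le1$, and $|R'|\le n$ on $[0,1]$. This proves the lower bound. Comparing it with a) shows that $\kappa\ge\ln2$.

For the upper bound we build a ladder. All constants below depend only on $\alpha$. For $j\ge d-1$, the vectors $(R(\alpha_1),\dots,R(\alpha_d))$ with $R\in\Lambda_j$ form a lattice $M_j$. It lies in the real $d$-dimensional space of vectors that have conjugate entries at conjugate roots. By Gauss's lemma, for $j\ge d$,
$$M_j/M_{d-1}\cong\Lambda_j/(\Lambda_{d-1}+S\Lambda_{j-d}),$$
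and this group has order $q^{j-d+1}$. So $M_j$ has covolume $O(q^{-j})$. Minkowski's convex body theorem gives $P\in\Lambda_j$ with
$$0<P(\alpha)\le Ce^{-\kappa j},\qquad|P(\alpha_i)|\le\rho_i^j\quad(i\ge2).$$

We now reduce the norm of $P$ without changing these values. Let $L_i$ be the Lagrange polynomials for the nodes $\alpha_i$, and put
$$
G(t)=\sum_{i=1}^dP(\alpha_i)\,L_i(t)\bigg(\frac1{\rho_i}\Big(\frac{|\alpha_i|}{\alpha_i}\,t+\frac{|1-\alpha_i|}{1-\alpha_i}\,(1-t)\Big)\bigg)^{j-d+1}.
$$
This real polynomial agrees with $P$ at every $\alpha_i$, and $\|G\|_j=O(1)$ by \eqref{norms}. Thus $G-P=SU$ for a real polynomial $U$ of degree at most $j-d$. Rounding the coefficients $c_k$ of $U$ gives $U_0\in\Lambda_{j-d}$ with $\|U-U_0\|_{j-d}\le1$. Then
$$R_j=P+SU_0=G-S(U-U_0)$$
belongs to $\Lambda_j$, has $\|R_j\|_j=O(1)$, and satisfies $R_j(\alpha)=P(\alpha)$.

By \eqref{liouville}, $R_j(\alpha)$ lies between two positive constant multiples of $e^{-\kappa j}$. So the $R_j$ with $d\le j\le m$ form an $A$-ladder of degree $m$ down to $Ce^{-\kappa m}$, with $A$ independent of $m$. Corollary \ref{ladder} gives the upper bound.

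c) Fix $j\ge2$. The pigeonhole argument in Corollary \ref{typicalladder} gives $R\in\Lambda_j$ with $\|R\|_j\le1$ and $0<R(\alpha)\le1/D_j$. The powers of $R$ form a $(1/R(\alpha))$-ladder of degree $m$ down to $D_j^{-\lfloor m/j\rfloor}$. By Corollary \ref{ladder},
$$\limsup_{n\to\infty}\Delta_n(\alpha)^{1/n}\le D_j^{-1/j},$$
and the right side tends to $0$ as $j\to\infty$.
\end{proof}

\end{document}
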